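# Closed formulae on descriptive frames: a hierarchy theorem and the role of nominals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Canonicity proofs based on Ackermann's lemma evaluate formulae with inverse modalities and nominals on descriptive frames. They rely on the fact that a syntactically closed formula always defines a closed set. We ask whether the converse holds and, more generally, how much of the syntax of a formula can be recovered from the topology of the sets it defines.

Without nominals, every closed formula is equivalent to a syntactically closed one, and closedness is PSPACE-complete. This is the first case of a hierarchy theorem for nominal-free formulae on metrizable descriptive frames. The open sets, the $F_\sigma$ sets, the projective classes $\mathbf\Sigma^1_k$, and the finite difference levels over each of these correspond exactly, and decidably, to syntactic classes. A nominal-free formula which is Borel on all these frames is equivalent to a Boolean combination of syntactically $F_\sigma$ formulae.

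With nominals the converse fails, even if arbitrary subformulae are permitted at named points. Moreover, for every $n\ge1$ there is a non-closed formula which is closed on all descriptive frames with fewer than $\aleph_n$ admissible sets.

## Introduction

The algorithm SQEMA of Conradie, Goranko and Vakarelov [CGV] computes first-order equivalents of modal formulae and proves their canonicity. It works in the extension $\mathrm{ML}^+$ of the basic modal language $\mathrm{ML}$ by inverse modalities and nominals. On a descriptive frame for $\mathrm{ML}$, a formula of $\mathrm{ML}^+$ need not define an admissible set, so the canonicity proof has to control its extension topologically.

For this purpose [CGV, §4.2] distinguishes three notions. A formula is *closed* if it takes admissible sets to a closed set in every descriptive frame, with nominals naming arbitrary points. It is a *closed operator* if it takes closed sets to a closed set. It is *syntactically closed* if its negation normal form contains neither $\Box^{-1}$ nor a negated nominal. The negations of syntactically closed formulae are *syntactically open*.

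**Lemma 0.1 ([CGV]).** *Every syntactically closed formula $A$ is closed. Suppose also that $p$ does not occur in $A$, and that $B(p)$ is syntactically open and downwards monotone in $p$. Then, in any descriptive model, $B(A)$ is true everywhere iff $B(P)$ is true everywhere for some admissible $P$ containing the extension of $A$.*

The same syntactic conditions underlie later algorithms such as ALBA [CP]. It is natural to ask whether they overlook any closed formulae, and how complicated the sets defined by the remaining formulae can be.

We have not found these questions in the literature. The closest modal work is that of Conradie and Goranko [CG], who replace the other hypothesis of Ackermann's lemma, polarity, by its semantic counterpart and obtain Lyndon-type results. De Rudder, Hansoul and Stetenfeld [DHS] develop Sahlqvist theory for Stone spaces with a closed relation, where they also interpret inverse modalities. Henke [H] proves van Benthem's characterization theorem over descriptive models.

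There is also a first-order precedent. Wadge [W], using a result of Keisler [Kei], matched the quantifier complexity of a sentence with the Borel complexity of its set of countable models; see [AGLRZ] for an extension to theories. Here the set in question lies inside a single model. That model must be compact, and its relation must be continuous in one direction. The resulting hierarchy passes from $F_\sigma$ sets and their Boolean combinations directly to analytic sets.

For formulae **without nominals** we prove the following.

- Up to equivalence, the closed formulae are the syntactically closed ones, and the closed operators are the positive syntactically closed ones. Closedness is decided by countable descriptive frames and is PSPACE-complete.
- There are syntactic classes $\mathsf S_1,\mathsf S_2,\mathsf S_3,\mathsf S_4,\dots$ which capture the formulae that are open, $F_\sigma$, $\mathbf\Sigma^1_1$, $\mathbf\Sigma^1_2,\dots$ on all metrizable descriptive frames. The finite difference levels match too, and membership in each level is decidable.
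- A formula is Borel on all metrizable descriptive frames iff it is equivalent to a Boolean combination of $\mathsf S_2$-formulae.
- On arbitrary descriptive frames there is a dichotomy. Either a formula is equivalent to a Boolean combination of syntactically open ones, or it can cut out every subset of every Stone space.

**With nominals**, closedness is sensitive to cardinality. We give non-closed formulae whose counterexamples need at least $\aleph_n$ admissible sets. We also give a formula which is closed by a transfinite Baire category argument, and which escapes the natural enlargement of the syntactic class.

Several ideas are borrowed. Coding a set by a pair of partially indistinguishable structures follows Ash and Knight [AK]. Alternating chains are the classical tool for difference hierarchies, and nested layers of them occur in Selivanov's fine hierarchy [S]. We use directed simulations in the style of Kurtonina and de Rijke [KR]. The Borel gap resembles the dichotomies for families of compact sets in [KLW].

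Section 1 fixes the terminology. Section 2 contains the main construction, and Section 3 gives examples. Section 4 proves the results without nominals and Section 5 those with nominals. Section 6 lists some open questions.

## 1. Preliminaries

### 1.1. Syntax and semantics

For general background see [BRV]. We write $\Diamond_+,\Box_+$ for $\Diamond,\Box$ and $\Diamond_-,\Box_-$ for $\Diamond^{-1},\Box^{-1}$. A *$+$-neighbour* of a point is a successor, and a *$-$-neighbour* is a predecessor. The extension of $\varphi$ is $[\![\varphi]\!]$, and $R(A)$ is the set of successors of points of $A$. *Equivalent* formulae have the same extension in every Kripke model. *Depth* means modal depth.

A *descriptive frame* is a Stone space $W$ with a relation $R$ such that every $R(w)$ is closed and $\Diamond U$ is clopen whenever $U$ is. Its admissible sets are the clopen sets. It is metrizable iff there are only countably many of them. The relation $R$ is closed in $W^2$. The operators $\Diamond,\Box,\Diamond^{-1}$ preserve closed sets, and $\Diamond,\Box,\Box^{-1}$ preserve open sets [CGV, §4.2].

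To treat closed formulae and closed operators together, we use *ordinary variables* $p,q,\dots$ and *closed variables* $c,\dots$. In a Kripke model both sorts denote arbitrary sets. In a *descriptive model*, ordinary variables denote clopen sets, closed variables denote closed sets, and nominals denote arbitrary singletons. A formula is *closed* if its extension is closed in every descriptive model. We require syntactically closed formulae to be positive in the closed variables.

A *tense formula* is a formula without nominals.

**Definition 1.1.** The class $\mathsf S_1$ is given by
$$\sigma::=\top\mid\bot\mid p\mid\neg p\mid\neg c\mid\sigma\wedge\sigma\mid\sigma\vee\sigma\mid\Diamond\sigma\mid\Box\sigma\mid\Box^{-1}\sigma .$$
The class $\mathsf S_{k+1}$ is generated from the $\mathsf S_k$-formulae and their negations by $\wedge,\vee,\Diamond,\Diamond^{-1}$.

Thus $\mathsf S_1$ consists of the syntactically open tense formulae in negation normal form. Every tense formula is equivalent to a member of some $\mathsf S_k$.

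### 1.2. Pointclasses

On metrizable Stone spaces put
$$\Gamma_1=\text{open},\qquad \Gamma_2=F_\sigma,\qquad \Gamma_{k+2}=\mathbf\Sigma^1_k\quad(k\ge1).$$
We use the following standard facts [Kec, §§14, 22, 37].

- Each $\Gamma_k$ is closed under finite unions, finite intersections and continuous preimages, and has a $2^\omega$-universal set.
- $\Gamma_{k+1}$ contains the $\Gamma_k$ sets and their complements.
- For $k\ge2$, the class $\Gamma_{k+1}$ is closed under continuous images. Each $\Gamma_{k+1}$ subset of $X$ is the projection of the complement of a $\Gamma_k$ subset of $X\times2^\omega$.
- A set is Borel iff it and its complement are in $\Gamma_3$.

For a class $\Gamma$ of sets, let $D_0(\Gamma)=\{\emptyset\}$ and $D_{m+1}(\Gamma)=\{G\setminus E:G\in\Gamma,\ E\in D_m(\Gamma)\}$. Define $D_m(\mathsf S_k)$ likewise, using $\bot$ and $\sigma\wedge\neg\psi$. A $D_m(\Gamma_k)$ set consists of the points lying in an odd number of terms of some sequence $G_1\supseteq\dots\supseteq G_m$ of $\Gamma_k$ sets. The class $D_m(\Gamma_k)$ inherits a universal set from $\Gamma_k$. By diagonalization, it is not closed under complements on $2^\omega$.

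**Lemma 1.2.** *In a metrizable descriptive model, every $D_m(\mathsf S_k)$-formula defines a $D_m(\Gamma_k)$ set. In any descriptive model, every $\mathsf S_1$-formula defines an open set.*

*Proof.* It suffices to treat $\mathsf S_k$, by induction. For $k=1$ use the preservation of open sets. Both diamonds preserve unions and closed sets, hence $F_\sigma$ sets. For $k\ge3$, observe that $\Diamond A$ and $\Diamond^{-1}A$ are projections of $R\cap(W\times A)$ and $R\cap(A\times W)$. ∎

A set $G\subseteq X$ is a *trace* of $\varphi$ in a descriptive model if $X$ is a clopen subspace of the model and $[\![\varphi]\!]\cap X=G$.

### 1.3. Types

Fix finitely many variables. An *$n$-type* is the set of all tense formulae of depth at most $n$ in these variables that hold at some given point of a Kripke model. There are finitely many such formulae up to equivalence. Hence the set $T_n$ of $n$-types is finite, and each $t\in T_n$ is defined by a formula $\chi_t$ of depth at most $n$.

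For $n\ge1$, $t\in T_n$ and $d\in\{+,-\}$, put
$$N_d(t)=\{u\in T_{n-1}:\Diamond_d\chi_u\in t\}.$$
Inspecting a point of type $t$ gives two facts.

- **(T1)** If $\psi$ has depth at most $n-1$, then $\Diamond_d\psi\in t$ iff $\psi\in u$ for some $u\in N_d(t)$.
- **(T2)** If $u\in N_d(t)$, and $\psi\in t$ has depth at most $n-2$, then $\Diamond_{-d}\psi\in u$.

For $s,t\in T_n$, write $s\le_k t$ if every $\mathsf S_k$-formula in $s$ belongs to $t$. Let $\equiv_k$ be the associated equivalence. Then $s\le_{k+1}t$ implies $s\equiv_k t$. Since $\mathsf S_k$ is closed under $\wedge$ and $\vee$, the $\le_k$-upsets of $T_n$ are exactly the sets defined by $\mathsf S_k$-formulae of depth at most $n$.

**Lemma 1.3.** *Let $s\le_k t$ in $T_n$, where $n\ge1$.*

*(a) If $k\ge2$ or $d=+$, then for every $s'\in N_d(s)$ there is $t'\in N_d(t)$ with $s'\le_k t'$.*

*(b) If $k=1$, then for either $d$ and every $t'\in N_d(t)$ there is $s'\in N_d(s)$ with $s'\le_1t'$.*

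*Proof.* (a) Let $\sigma$ be the conjunction of the $\mathsf S_k$-formulae in $s'$, taken up to equivalence. Then $\Diamond_d\sigma$ is an $\mathsf S_k$-formula in $s$, so it is in $t$. Apply (T1).

(b) Let $\sigma$ be the disjunction of the $\mathsf S_1$-formulae of depth at most $n-1$ that are not in $t'$. The $\mathsf S_1$-formula $\Box_d\sigma$ is not in $t$, so it is not in $s$. Hence some $s'\in N_d(s)$ omits $\sigma$. ∎

## 2. The construction

We start with a Stone space whose points are labelled by types, and build a descriptive model in which each point has the type on its label. The required neighbours must form compact spaces, and they need neighbours in turn. The next definition gives an invariant which survives this process. In this section $K\ge1$ is fixed, and spaces are non-empty metrizable Stone spaces.

### 2.1. Graded labellings

**Definition 2.1.** A map $\tau:X\to T_n$ is a *graded labelling of depth $n$* if there is a map $h=(h_1,\dots,h_K):X\to\mathbb Z^K$ with finite range such that, for all $k\le K$:

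- **(G1)** every set $\{x:h_k(x)\ge a\}$ is in $\Gamma_k$;
- **(G2)** if $h_j(x)=h_j(x')$ for all $j<k$, and $h_k(x)\le h_k(x')$, then $\tau(x)\le_k\tau(x')$;
- **(G3)** if $h(x)=h(x')$, then $\tau(x)=\tau(x')$.

**Lemma 2.2 (Covering Lemma).** *Let $\tau$ be a labelling of $X$ of depth $n\ge1$, graded by $h$. Let $a\in h(X)$, let $t$ be the label of the points with $h(x)=a$, and let $u\in N_d(t)$. Then there are a space $Y$, a graded labelling $\tau'$ of $Y$ of depth $n-1$, and a continuous map $\pi:Y\to X$, such that:*

1. *$\tau'(y)\in N_d(\tau(\pi y))$ for every $y\in Y$;*
2. *if $h(x)=a$, then $\tau'(y)=u$ for some $y\in\pi^{-1}(x)$;*
3. *if $d=+$, then $\pi$ is an open map.*

*Proof.* **Step 1: auxiliary coordinates.** For $1\le k<K$ we choose a space $C_k$ and a function $e_k:X\times C_k\to\{-1,0,1\}$. Its upper level sets will be in $\Gamma_k$, and it will satisfy
$$h_{k+1}(x)\ge a_{k+1}\iff e_k(x,z)=0\text{ for some }z\in C_k.\tag{1}$$

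For $k=1$, write $\{h_2\ge a_2\}=\bigcup_{i\in I}F_i$, with $I$ countably infinite and each $F_i$ closed. Let $C_1=I\cup\{\infty\}$ be the one-point compactification of the discrete space $I$. Put
$$e_1(x,\infty)=-1,\qquad e_1(x,i)=\begin{cases}0&x\in F_i,\\1&x\notin F_i.\end{cases}$$
Both $\{e_1\ge0\}$ and $\{e_1\ge1\}$ are open.

For $2\le k<K$, let $C_k=2^\omega$. Take for $e_k$ the characteristic function of a $\Gamma_k$ set whose complement projects onto $\{h_{k+1}\ge a_{k+1}\}$.

Finally put $e_K=0$. Note that $e_k\ge0$ whenever $k\ge2$.

**Step 2: the space.** Let $Y_0=X\times C_1\times\dots\times C_{K-1}$, with projection $\pi$ onto $X$. Regard all $h_k$ and $e_k$ as functions on $Y_0$, and put
$$h'_k=3h_k+e_k.$$
An upper level set of $h'_k$ is a finite union of sets $\{h_k\ge\alpha\}\cap\{e_k\ge\beta\}$, so $h'$ satisfies (G1).

If $d=+$, let $Y=Y_0$. If $d=-$, let $Y$ be the closed subspace $\{h'_1\le3a_1\}$. Condition 3 holds. By (1), over every $x$ with $h(x)=a$ there is $y\in Y$ with $h'(y)=3a$.

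Order the finite set $J=h'(Y)$ lexicographically. The value of $h'_k$ determines that of $h_k$, and does so monotonically. By (G3) we may therefore define $t_b=\tau(\pi y)$ for $b=h'(y)\in J$. By (G2),
$$b,b'\text{ agree before coordinate }k\text{ and }b_k\le b'_k\quad\Longrightarrow\quad t_b\le_k t_{b'}.\tag{2}$$

Partition $J$ into *blocks* according to the first coordinate. We claim that $3a$ is the least element of its block. Suppose that $b=h'(y)$ first differs from $3a$ at a coordinate $k+1\ge2$. Since $b_k=3a_k$, we have $e_k(y)=0$. So $h_{k+1}(y)\ge a_{k+1}$ by (1). As $e_{k+1}\ge0$, it follows that $b_{k+1}\ge3a_{k+1}$, which proves the claim.

**Step 3: the labels.** We choose $u_b\in N_d(t_b)$ for every $b\in J$, beginning with $u_{3a}=u$.

First consider the least elements of the blocks. By (2), their types $t_b$ form a $\le_1$-chain. Move downwards from $3a$ using Lemma 1.3(b), and upwards using Lemma 1.3(a). The upward moves are legitimate, because for $d=-$ there is no block above that of $3a$. The chosen labels form a $\le_1$-chain.

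Next go through each block in increasing order. If $b'$ immediately follows $b$, they first differ at some $k\ge2$, and $t_b\le_k t_{b'}$. By Lemma 1.3(a), choose $u_{b'}$ with $u_b\le_k u_{b'}$.

Put $\tau'(y)=u_{h'(y)}$. Conditions 1, 2 and (G3) hold by construction. It remains to check (G2).

The elements of $J$ with prescribed first $k$ coordinates form an interval. Consecutive labels in it are related by some $\le_j$ with $j>k$, so all its labels are $\equiv_k$-equivalent. This settles the case of equal $k$-th coordinates.

Now let $b,b'$ agree before $k$, with $b_k<b'_k$. If $k\ge2$, every step from $b$ to $b'$ is a $\le_j$-step with $j\ge k$, so $u_b\le_k u_{b'}$. If $k=1$, then $u_b$ and $u_{b'}$ are $\equiv_1$-equivalent to the labels of the least elements of their blocks, and these are ordered by $\le_1$. ∎

### 2.2. Realizing a labelling

**Lemma 2.3 (Realization Lemma).** *If $\tau:X\to T_n$ is graded, then $X$ is a clopen subspace of a metrizable descriptive model in which every $x\in X$ has $n$-type $\tau(x)$.*

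*Proof.* Build a finite tree of labelled spaces with root $X$. Give each space of depth $l\ge1$ one *$d$-child* of depth $l-1$ for every triple $(a,d,u)$ as in Lemma 2.2. Let $W$ be the topological sum of all these spaces. We write $\tau$ for all the labellings and $\pi$ for all the maps to parents.

Put $\pi(y)\,R\,y$ when $y$ lies in a $+$-child, and $y\,R\,\pi(y)$ when $y$ lies in a $-$-child. There are no other edges. The relation $R$ is closed, being a finite union of graphs of continuous maps and converses of such graphs.

For clopen $U$, the set $\Diamond U$ is a finite union of images $\pi(U\cap Y)$ for $+$-children $Y$, and preimages $Y\cap\pi^{-1}(U)$ for $-$-children $Y$. The images are compact and open, and the preimages are clopen. So the frame is descriptive.

Make a variable true at $w$ iff it belongs to $\tau(w)$. By (G1) and (G2) for $k=1$, each of $p$, $\neg p$ and $\neg c$ holds on an open set. We thus have a descriptive model.

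We prove by induction on $\psi$ that, if $w$ lies in a space of depth $l$ and $\psi$ has depth at most $l$, then
$$w\Vdash\psi\iff\psi\in\tau(w).$$
Variables and Boolean connectives are immediate, and boxes reduce to diamonds.

Suppose $\Diamond_d\psi\in\tau(w)$. By (T1), some $u\in N_d(\tau(w))$ contains $\psi$. By condition 2, $w$ has a $d$-neighbour labelled $u$. That neighbour satisfies $\psi$ by induction.

Conversely, let $\Diamond_d\psi$ have depth at most $l$, and let a $d$-neighbour $v$ of $w$ satisfy $\psi$. By induction, $\psi\in\tau(v)$. There are two cases.

- The point $v$ lies over $w$ in a $d$-child. Then $\tau(v)\in N_d(\tau(w))$, and (T1) applies.
- The point $w$ lies in a $(-d)$-child and $v=\pi(w)$. Then $\tau(w)\in N_{-d}(\tau(v))$, and (T2) applies.

In both cases $\Diamond_d\psi\in\tau(w)$. ∎

**Remark 2.4.** Two variants will be needed.

(a) If $K=1$, there are no auxiliary coordinates. A $+$-child is a copy of its parent, and a $-$-child is a copy of a subspace $\{h_1\le a_1\}$.

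(b) If $K=2$, both lemmas hold for arbitrary Stone spaces, with $\Gamma_2$ read as the class of *all* subsets and metrizability omitted. Every subset is a union of closed sets, so the only change is that $I$ in Step 1 may be uncountable.

## 3. Some examples

A finite tower $X_0\leftarrow X_1\leftarrow\dots\leftarrow X_k$ of Stone spaces and continuous maps gives a descriptive frame. Take the sum of the spaces, and let each point see only its image.

**Example 3.1.** Put $\delta_1=\Box^{-1}\bot$, $\delta_2=\Diamond^{-1}\delta_1$, and $\delta_{k+1}=\Diamond^{-1}\neg\delta_k$ for $k\ge2$. Then $\delta_k\in\mathsf S_k$. Every $\Gamma_k$ subset $G$ of a metrizable Stone space $X_0$ is a trace of $\delta_k$ in a tower.

- For $k=1$, let $X_1=X_0\setminus G$, with the inclusion map.
- For $k=2$, write $G=\bigcup_{i<\omega}F_i$ with each $F_i$ closed. Let $O=\bigcup_iF_i\times\{i\}$, and let $X_1=O\cup(X_0\times\{\omega\})$, a closed subspace of $X_0\times(\omega+1)$. Realize its open subset $O$ by $\delta_1$.
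- For $k\ge3$, let $X_1=X_0\times2^\omega$. Realize by $\delta_{k-1}$ a set whose complement projects onto $G$.

So the classes $\mathsf S_k$ increase strictly in expressive power. Already the variable-free formula $\Diamond^{-1}\Box^{-1}\Diamond^{-1}\top$, which is equivalent to $\delta_3$, can define a non-Borel set.

**Example 3.2.** Put $\lambda=\Diamond^{-1}(p\wedge\neg\delta_2)$ and $\mu=\Diamond^{-1}(\neg p\wedge\neg\delta_2)$, and consider
$$\lambda\wedge\Diamond\big(\mathbf i\wedge\Box^{-1}(\lambda\leftrightarrow\neg\mu)\big).$$
In a metrizable descriptive model its extension is either empty or equal to both $[\![\lambda\wedge\Diamond\mathbf i]\!]$ and $[\![\neg\mu\wedge\Diamond\mathbf i]\!]$. It is therefore Borel.

Every Borel set $G\subseteq X_0$ is a trace of this formula. Attach to $X_0$ the $\delta_3$-towers for $G$ and for its complement, with $p$ true on the first and false on the second. Then add an isolated point, named $\mathbf i$, which is seen by exactly the points of $X_0$. Theorem 4.6 will show that no tense formula behaves in this way.

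## 4. Characterization results for tense formulae

### 4.1. The hierarchy theorem

**Lemma 4.1.** *Let $A$ be a subset of a finite preorder, and let $\mathrm{Up}$ be the class of upsets. If $A\notin D_m(\mathrm{Up})$, there is a chain $t_0\le\dots\le t_m$ with $t_j\in A$ iff $j$ is even.*

*Proof.* For $m=0$, take any $t_0\in A$. For the inductive step, let $U$ be the upset generated by $A$. If $A\notin D_{m+1}(\mathrm{Up})$, then $U\setminus A\notin D_m(\mathrm{Up})$. Take a chain for $U\setminus A$. It lies in $U$, and we prefix it with an element of $A$ below its first term. ∎

**Theorem 4.2 (Hierarchy Theorem).** *Let $\varphi$ be a tense formula of depth $n$, and let $k,m\ge1$. The following are equivalent.*

1. *$[\![\varphi]\!]\in D_m(\Gamma_k)$ in every metrizable descriptive model.*
2. *$\varphi$ is equivalent to a $D_m(\mathsf S_k)$-formula.*
3. *$\varphi$ is equivalent to a $D_m(\mathsf S_k)$-formula of depth at most $n$, with no new variables.*

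*These conditions are decidable, given $\varphi,k,m$. If they fail, then the complement of any $D_m(\Gamma_k)$ subset of a metrizable Stone space is a trace of $\varphi$ in some metrizable descriptive model.*

*Proof.* Clearly 3 implies 2, and 2 implies 1 by Lemma 1.2.

Suppose that 3 fails. Lemma 4.1 gives $n$-types $t_0\le_k\dots\le_k t_m$ with $\varphi\in t_j$ iff $j$ is even. Let $E\subseteq X$ be the $D_m(\Gamma_k)$ set determined by $G_1\supseteq\dots\supseteq G_m$. Take $K=k$ and put
$$h_1=\dots=h_{k-1}=0,\qquad h_k(x)=|\{j:x\in G_j\}|,\qquad \tau(x)=t_{h_k(x)}.$$
The types $t_j$ are all $\equiv_l$-equivalent for $l<k$, so $\tau$ is graded. Lemma 2.3 gives a model with $[\![\varphi]\!]\cap X=X\setminus E$. This proves the last assertion. Choosing $E\subseteq2^\omega$ with complement outside $D_m(\Gamma_k)$ refutes 1.

For decidability, note that an $\mathsf S_k$-formula is a lattice combination of constants, literals, formulae of the preceding class and their negations, and modalities applied to $\mathsf S_k$-formulae of smaller depth. By recursion on $k$ and the depth, we can thus list finitely many representatives of all the candidates in 3. Equivalence of tense formulae is decidable. ∎

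### 4.2. Closed formulae and closed operators

**Corollary 4.3.** *For a tense formula $\varphi$ the following are equivalent.*

1. *$\varphi$ is closed.*
2. *$[\![\varphi]\!]$ is closed in every descriptive model with countably many points.*
3. *$\varphi$ is equivalent to a syntactically closed tense formula.*

*Proof.* Lemma 1.2 shows that 3 implies 1, and 1 implies 2 trivially. If 3 fails, apply Theorem 4.2 to $\neg\varphi$, with $k=m=1$ and the open subset $\omega$ of $\omega+1$. The trace of $\varphi$ is then the non-closed set $\omega$. By Remark 2.4(a), the model is countable. ∎

Taking all variables to be closed variables, we see that a nominal-free closed operator is equivalent to a positive syntactically closed formula. In particular, it is automatically monotone.

The corollary also shows that, for nominal-free $A$, the hypothesis on $A$ in Lemma 0.1 is necessary up to equivalence. Suppose that the conclusion holds just for $B=\neg\mathbf i\vee\neg p$. Then every point outside $[\![A]\!]$ lies outside some clopen superset of $[\![A]\!]$, so $A$ is closed.

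**Theorem 4.4.** *Closedness of tense formulae is PSPACE-complete.*

*Proof.* Call $\varphi$ *extensible* if its truth at a point passes from $\mathcal M$ to $\mathcal N$ whenever $\mathcal M$ is obtained from a generated submodel of $\mathcal N$ by possibly shrinking the values of closed variables. Here "generated" refers to successors only. Syntactically closed formulae are extensible, by induction.

If $\varphi$ is not closed, Lemmas 1.2 and 4.1 give $s\le_1t$ with $\varphi\in t$ and $\varphi\notin s$. Realize the labelling $\tau(0)=s$, $\tau(1)=t$ of $\{0,1\}$, with $K=1$ and $h_1$ the identity. By Remark 2.4(a), every space in the tree is a copy of $\{0,1\}$ or of $\{0\}$, and edges preserve the digit.

Changing $1$ to $0$ maps the frame of $1$-points isomorphically onto a generated subframe of the frame of $0$-points. By (G2), this map preserves ordinary variables, their negations, and closed variables. So $\varphi$ is not extensible. Together with Corollary 4.3, this shows that closedness and extensibility coincide.

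Let $\varphi$ have depth $n$, and take fresh variables $r$ and $c'$, one for each closed variable $c$. Obtain $\varphi^*$ by replacing $c$ with $c\wedge c'$ and relativizing the inverse modalities to $r$. Put
$$\beta_0=r\to\Box r,\qquad\beta_{l+1}=\beta_l\wedge\Box\beta_l\wedge\Box^{-1}\beta_l.$$
Then $\varphi$ is extensible iff $r\wedge\beta_n\wedge\varphi^*\to\varphi$ is valid. Indeed, a failure of extensibility directly gives a countermodel. Conversely, restrict a countermodel to the points at undirected distance at most $n$ from the point of evaluation. There $r$ defines a generated submodel, and the truth values of $\varphi$ and $\varphi^*$ at that point are unchanged.

With the $\beta_l$ written as abbreviations, the test has polynomial size. Satisfiability of tense formulae with acyclic abbreviations is in PSPACE: it is a special case of satisfiability in the description logic $\mathcal{SI}$ with acyclic terminologies [BHP].

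For hardness, let $\psi\in\mathrm{ML}$. If $\psi$ is satisfiable, then $\psi\wedge\Box^{-1}\bot$ holds at the root of a tree and fails when a predecessor is added. So $\psi\wedge\Box^{-1}\bot$ is closed iff $\psi$ is unsatisfiable. The latter problem is PSPACE-hard [L]. ∎

### 4.3. Gaps

**Lemma 4.5.** *If $s\equiv_k t$ in $T_n$, there is $r\in T_n$ with $s\le_{k+1}r$ and $t\le_{k+1}r$.*

*Proof.* Take disjoint models with points $w$ and $v$ of types $s$ and $t$. Identify $w$ with $v$, keeping all edges, and let $r$ be the type of the resulting point.

Let $\Delta$ be the set of subformulae of $\mathsf S_k$-formulae of depth at most $n$. Each member of $\Delta$ is in $\mathsf S_k$ or is a closed variable, so $w$ and $v$ agree on $\Delta$. By induction, both inclusions into the glued model preserve and reflect all formulae of $\Delta$. For the modal step at the glued point, its neighbours are those of $w$ together with those of $v$, and $w$ and $v$ agree on the formula in question.

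The inclusions also preserve edges. Hence they preserve all formulae built from members of $\Delta$ and their negations by $\wedge,\vee,\Diamond,\Diamond^{-1}$. ∎

**Theorem 4.6 (Gap Theorem).** *Let $\varphi$ be a tense formula and $k\ge1$. Both $[\![\varphi]\!]$ and its complement are in $\Gamma_{k+1}$ in every metrizable descriptive model iff $\varphi$ is equivalent to a Boolean combination of $\mathsf S_k$-formulae.*

*In particular, $\varphi$ is Borel in all these models iff it is equivalent to a Boolean combination of $\mathsf S_2$-formulae.*

*Proof.* From right to left, use Lemma 1.2. Conversely, Theorem 4.2 makes both $\varphi$ and $\neg\varphi$ equivalent to $\mathsf S_{k+1}$-formulae of depth at most the depth $n$ of $\varphi$. If $s\equiv_k t$ in $T_n$, then $s$ and $t$ both agree on $\varphi$ with the type $r$ of Lemma 4.5. So $\varphi$ defines a union of $\equiv_k$-classes. Each class is defined by a Boolean combination of $\mathsf S_k$-formulae. The Borel case is $k=2$. ∎

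**Theorem 4.7.** *If a tense formula $\varphi$ is not equivalent to a Boolean combination of $\mathsf S_1$-formulae, then every subset of every Stone space is a trace of $\varphi$ in some descriptive model.*

*Proof.* There are types $s\equiv_1t$ which disagree on $\varphi$. Take $r$ with $s,t\le_2r$. One of the two, say $s$, disagrees with $r$ on $\varphi$.

Given any $G\subseteq X$, label $G$ by $r$ and its complement by $s$. Take $h_1=0$, and let $h_2$ be the characteristic function of $G$. By Remark 2.4(b), this labelling is realized. The trace of $\varphi$ is $G$ if $\varphi\in r$, and $X\setminus G$ otherwise. As $G$ was arbitrary, all subsets occur. ∎

**Remark 4.8.** For formulae with only ordinary variables, one model suffices in Theorems 4.2(1) and 4.6. It is the canonical model $\mathcal C$, over countably many variables, of the minimal modal logic with the universal modality $[\mathsf U]$.

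To see this, take a metrizable descriptive model, and let the variables outside $\varphi$ enumerate its clopen sets. Sending each point to its theory is a continuous injection into $\mathcal C$ that preserves and reflects $R$. By compactness, its image is a whole equivalence class of the canonical relation for $[\mathsf U]$. The image is therefore closed under successors and predecessors. So $[\![\varphi]\!]$ is a continuous preimage of the extension of $\varphi$ in $\mathcal C$.

## 5. Formulae with nominals

All variables in this section are ordinary. The formula $\mathbf i\wedge\Box^{-1}\bot$ is closed, since its extension has at most one point. It is not equivalent to a syntactically closed formula, since adding a predecessor falsifies it. This suggests an obvious repair.

Call a formula *weakly syntactically closed* if it is built by $\wedge,\vee,\Diamond,\Box,\Diamond^{-1}$ from $\top$, $\bot$, variables, negated variables, and conjunctions of a nominal with an *arbitrary* formula. All these formulae are closed. We shall see that they do not exhaust the closed formulae, and that countable frames no longer decide closedness.

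### 5.1. A Baire category argument

For a subset $A$ of a Stone space, let $\rho(A)$ be the least size of a family of closed sets with union $A$. It is infinite unless $A$ is closed.

Let $\kappa$ be infinite. Call $A$ *$\kappa$-thick* if $\rho(A)\le\kappa$ and $A$ meets every non-empty intersection of fewer than $\kappa$ clopen sets.

**Lemma 5.1.** *A non-empty Stone space cannot be partitioned into two $\kappa$-thick sets.*

*Proof.* Suppose it can. Cover the space by closed sets $H_\xi$, $\xi<\kappa$, each contained in one of the two parts. We choose clopen sets $U_\xi$ disjoint from $H_\xi$, keeping $F_\xi=\bigcap_{\eta<\xi}U_\eta$ non-empty.

At stage $\xi$, the set $F_\xi$ meets both parts, so it has a point outside $H_\xi$. Let $U_\xi$ be a clopen neighbourhood of that point which misses $H_\xi$. At limit stages use compactness. Then $F_\kappa$ is non-empty and misses every $H_\xi$, a contradiction. ∎

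Fix $n\ge1$, and let $l,m$ range over $0,\dots,n$. Given formulae $\alpha_0,\dots,\alpha_n$, define
$$\begin{aligned}
\gamma_l&=\Diamond^{-1}p_l\wedge\Box\Diamond^{-1}\mathbf i,\\
\theta&=\Box\neg\mathbf i\wedge\bigwedge_l\Diamond\gamma_l,\\
\iota&=\mathbf i\wedge\bigwedge_{l<m}\Big(\Diamond q_{lm}\wedge\Box\big(q_{lm}\to(\alpha_l\leftrightarrow\neg\alpha_m)\big)\Big),\\
\Phi&=\theta\wedge\Diamond^{-1}\big(\mathbf j\wedge\Box(\theta\vee\Box\iota)\big).
\end{aligned}$$
The formulae $\gamma_l$ are syntactically closed. In a descriptive model, let $i,j$ be the points named by $\mathbf i,\mathbf j$, and put
$$E=[\![\Phi]\!],\qquad O_l=[\![\gamma_l]\!]\setminus\{i\},\qquad X_{lm}=R(i)\cap[\![q_{lm}]\!].$$

**Lemma 5.2.** *Suppose that $E$ is not closed. Then:*

*(a) $E=R(j)\cap[\![\theta]\!]$ and $R(j)\setminus E\subseteq[\![\Box\mathbf i]\!]$;*

*(b) no $O_l$ is closed;*

*(c) each $X_{lm}$ is a non-empty closed set, partitioned by $\alpha_l$ and $\alpha_m$.*

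*Proof.* As $E\ne\emptyset$, we have $j\Vdash\Box(\theta\vee\Box\iota)$. This gives (a).

Take $x\in\overline E\setminus E$. Then $x\in R(j)$, so $x\Vdash\Box\iota$. The closed set $\Diamond\overline{O_l}$ contains $E$, and hence $x$. Thus $x$ has a successor in $\overline{O_l}$, which satisfies $\iota$ and so equals $i$. Therefore $i\in\overline{O_l}$ and $i\Vdash\iota$, giving (b) and (c). ∎

We will verify thickness by the following observation.

**(†)** Let $F$ be a non-empty intersection of fewer than $\kappa$ relatively clopen subsets of $X_{lm}$. Then $F=R(i)\cap\bigcap\mathcal U$, where $\mathcal U$ is a family of fewer than $\kappa$ clopen subsets of the model, closed under finite intersections. We have $i\in\Diamond U$ for all $U\in\mathcal U$. If a point $y$ satisfies one of the formulae $\gamma_0,\dots,\gamma_n$ and lies in every $\Diamond U$, then it has a successor in $F$. This is because $R(y)$ is compact and contained in $R(i)$.

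### 5.2. Closedness and cardinality

**Theorem 5.3.** *For every $n\ge1$ there is an $\mathrm{ML}^+$-formula with two nominals which is not closed, but has a closed extension in every descriptive model with fewer than $\aleph_n$ admissible sets.*

*Proof.* Take $\Phi$ with $\alpha_l=\Diamond^{-1}(\gamma_l\wedge\neg\mathbf i)$, so that $[\![\alpha_l]\!]=R(O_l)$.

*The lower bound.* Suppose that $E$ is not closed. By Lemma 5.2(b), each $\kappa_l=\rho(O_l)$ is infinite. It is at most the number of admissible sets, since $O_l$ is the union of the sets $[\![\gamma_l]\!]\cap U$ with $U$ clopen and $i\notin U$.

We claim that $\alpha_l$ defines a $\kappa_l$-thick subset of every space $X_{l'm'}$. As $R$ takes closed sets to closed sets, $R(O_l)$ is a union of $\kappa_l$ closed sets. Let $F$ and $\mathcal U$ be as in (†), with $\kappa=\kappa_l$. For $U\in\mathcal U$, the set
$$O_l\setminus\Diamond U=[\![\gamma_l]\!]\setminus\Diamond U$$
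is closed. Fewer than $\kappa_l$ such sets cannot cover $O_l$. So some $y\in O_l$ lies in every $\Diamond U$, and has a successor in $F$. This proves the claim.

By Lemmas 5.1 and 5.2(c), the infinite cardinals $\kappa_0,\dots,\kappa_n$ are pairwise distinct. The largest is thus at least $\aleph_n$.

*A counterexample.* Let $P_0,\dots,P_n$ be disjoint discrete spaces with $|P_l|=\beth_l$. Let $P$ be the one-point compactification of their union, with $i$ as the point at infinity.

For $l<m$, let $M_{lm}=2^{P_l\times P_m}$, viewed as a space of matrices. Since $\beth_m^{\beth_l}=\beth_m$, we may list the functions $P_l\to P_m$ as $f_z$, $z\in P_m$. For $y\in P_l$ and $z\in P_m$, define closed subsets of $M_{lm}$ by
$$\begin{aligned}
A_y&=\{x:\forall z'\ x(y,z')=1\},\\
B_z&=\{x:\forall y'\ x(y',z)=0\}\cup\{x:\forall y'\ x(y',f_z(y'))=0\}.
\end{aligned}$$
The union of the $A_y$ consists of the matrices with a row of ones. The union of the $B_z$ is its complement. A basic open set constrains only finitely many entries, so every non-empty open set meets all but finitely many $A_y$ and all but finitely many $B_z$.

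Let $W$ be the sum of $P$, the spaces $M_{lm}$, the space $\omega+1$, and isolated points $j,e_0,\dots,e_n$. Choose distinct points $y_{l,a}\in P_l$ for $a<\omega$. Define
$$R(j)=\omega+1,\qquad R(a)=\{y_{0,a},\dots,y_{n,a}\},\qquad R(\omega)=\{i\},$$
$$R(e_l)=P_l\cup\{i\},\qquad R(i)=\bigcup_{l<m}M_{lm}.$$
A point $y\in P\setminus\{i\}$ has successors only in the matrix spaces. In $M_{lm}$ it sees $A_y$ if $y\in P_l$, it sees $B_y$ if $y\in P_m$, and otherwise it sees everything. Matrices have no successors.

Every successor set is closed. If $U$ is a non-empty clopen subset of some $M_{lm}$, then $\Diamond U$ is a cofinite subset of $P$ containing $i$. If $U\subseteq P$ is clopen, then $\Diamond U$ meets $\omega+1$ either in a finite set of natural numbers or in a cofinite set containing the point $\omega$. All other contributions to a set $\Diamond U$ lie among $j,e_0,\dots,e_n$. Hence the frame is descriptive.

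Let $\mathbf i,\mathbf j$ name $i,j$. Make $p_l$ true exactly at $e_l$, and $q_{lm}$ true exactly on $M_{lm}$. Then $O_l=P_l$ and $i\Vdash\iota$. The extension of $\Phi$ is the set of natural numbers in $\omega+1$, which is not closed. ∎

### 5.3. A closed formula outside the syntactic class

The preceding proof forces certain cardinals to differ. By also forcing them to agree, we obtain a formula which is closed on every descriptive frame.

**Theorem 5.4.** *There is a closed $\mathrm{ML}^+$-formula with two nominals which is not equivalent to any weakly syntactically closed formula.*

*Proof.* Take $\Phi$ with $n=1$ and
$$\alpha_l=\Diamond^{-1}\big(\gamma_l\wedge\Diamond^{-1}(\theta\wedge\Diamond^{-1}\mathbf j)\big).$$

Suppose that $E$ is not closed in some descriptive model, and let $\kappa=\rho(E)$. By Lemma 5.2(a), $[\![\alpha_l]\!]=R([\![\gamma_l]\!]\cap R(E))$. This is a union of $\kappa$ closed sets.

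Let $F\subseteq X_{01}$ and $\mathcal U$ be as in (†). For $U\in\mathcal U$ we have $[\![\Box\mathbf i]\!]\subseteq\Box\Diamond U$. So, again by Lemma 5.2(a), the set
$$E\setminus\Box\Diamond U=R(j)\setminus\Box\Diamond U$$
is closed. Fewer than $\kappa$ such sets cannot cover $E$, so some $w\in E$ lies in every $\Box\Diamond U$.

For each $l$, the point $w$ has a successor $y$ satisfying $\gamma_l$. By (†), $y$ has a successor in $F$, and that successor satisfies $\alpha_l$. Thus $\alpha_0$ and $\alpha_1$ both define $\kappa$-thick subsets of $X_{01}$. This contradicts Lemmas 5.1 and 5.2(c). Hence $\Phi$ is closed.

Now consider the finite model with the following edges, for $l=0,1$:
$$j\to w,\quad j\to v,\quad w\to y_l,\quad v\to i,\quad e_l\to y_l,\quad e_l\to i,\quad y_l\to x_l,\quad i\to x_l.$$
Make $p_l$ true only at $e_l$, and $q_{01}$ true only at $x_0$ and $x_1$. Let $\mathbf i$ name $i$, and let every other nominal name $j$. Then $[\![\gamma_l]\!]=\{y_l,i\}$, $[\![\theta]\!]=\{w\}$ and $[\![\alpha_l]\!]=\{x_l\}$. So $\Phi$ holds at $w$ and fails at $v$.

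Let $Z$ consist of the identity relation and the pairs
$$(w,v),\quad(y_0,i),\quad(y_1,i),\quad(x_0,x_1),\quad(x_1,x_0).$$
Inspection shows that, whenever $aZb$:

- $a$ and $b$ satisfy the same variables, and $a=b$ if $a$ is named;
- every successor of $a$ is $Z$-related to a successor of $b$;
- every predecessor of $a$ is $Z$-related to a predecessor of $b$;
- for every successor $b'$ of $b$ there is a successor $a'$ of $a$ with $a'Zb'$.

By induction, weakly syntactically closed formulae are preserved along $Z$. Since $wZv$, none of them is equivalent to $\Phi$. ∎

## 6. Concluding remarks and further work

Without nominals, the syntactic test for closedness in [CGV] misses nothing up to equivalence. With nominals it does miss formulae, and closedness cannot be tested on the descriptive frames with at most $\aleph_n$ admissible sets, for any fixed $n$. Several questions remain.

**The full language.** We have not characterized the closed formulae of $\mathrm{ML}^+$, and we do not know whether they form a decidable set. By Theorem 5.3, the metrizable descriptive frames give a strictly larger set of closed formulae, for which the same questions arise.

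**Sizes of counterexamples.** The frame in Theorem 5.3 has $\beth_n$ admissible sets, so the bound $\aleph_n$ is exact under the generalized continuum hypothesis. Is it exact in ZFC? Can a single formula require $\aleph_\omega$ or more?

**Restricted classes of frames.** Lemma 2.3 produces frames of finite depth which are generally not transitive. It would be useful to know which parts of Section 4 hold over transitive frames, and in particular over Esakia spaces.
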